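# Bandwidth Limits for Preserving the Solution of Primal-Dual Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under metric subregularity, the primal-dual (PD) flow for network optimization converges linearly even when the minimizer is not unique, and quantized versions converge linearly to some minimizer. This paper determines how fast finite-bandwidth algorithms can reach the minimizer that the flow itself selects. If the solution set is affine, a linear rate is achievable at any bandwidth. For every other closed convex solution set it is impossible. With $R$ bits per link and coordinate, the optimal worst-case error is then $\Theta(R^{-3})$ for deterministic algorithms and $\Theta(R^{-7/2})$ for randomized ones. The lower bounds hold on every connected network, for arbitrary interactive algorithms. The upper bounds come from a quantized PD algorithm whose encoder feeds back the integral of its error. For the discrete-time PD iteration, the optimal worst-case error is $\exp(-\Theta(\sqrt R))$.

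## I. Introduction

In network optimization, agents minimize a sum of private convex costs by exchanging messages with their neighbors. The PD flow is a standard method for this task. Liang, Wang and Yin [2] proved that it converges linearly under metric subregularity, a condition that permits a continuum of minimizers.

In two classical settings, finite bandwidth preserves both the linear convergence of an algorithm and its limit. Quantized consensus reaches the exact initial average at a linear rate [3], [4]. Quantized contractions reach their unique fixed point at a linear rate [5], [6]. Chen, Liang, Li and Cheng [1] introduced a quantized distributed primal-dual (QDPD) algorithm for metrically subregular problems, and related its linear rate to the bandwidth.

The setting of [1] raises a new question. Among many minimizers, the flow selects one. This is the initial average in consensus and the minimum-norm solution in least squares started from zero. In general it is the implicit bias of the method. Quantization errors along the solution set meet no restoring force, so the quantized limit can be a different minimizer. Can a better scheme keep both the limit and the linear rate? Results on error feedback for least squares [7] and for a single worker [8] suggest that it might.

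We answer this question for every solution set. The contributions are as follows.

- We give a compensated QDPD algorithm. With bandwidth $B$ in dimension $n$, it converges linearly to an exact minimizer and stays within $O((n/B)^3)$ of the ideal trajectory for all time. This order is optimal among deterministic algorithms.
- We prove that the selected solution can be reached at a linear rate on all problems with a given solution set if and only if that set is affine. Otherwise, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-1/3})$ bits deterministically and $\Theta(\varepsilon^{-2/7})$ bits with randomization. Moreover, each algorithm is polynomially slow on some fixed problem.
- We show that the obstruction persists in discrete time, where the cost is $\Theta(\log^2(1/\varepsilon))$ bits.

Earlier bit-complexity bounds [9]–[11] concern finding any approximate minimizer. That task needs only polylogarithmically many bits in $1/\varepsilon$, so preserving the limit of the flow is exponentially more expensive. The closest polynomial bounds concern initial value problems with Lipschitz fields. There, $m$ field evaluations give error $m^{-1}$ deterministically [12] and about $m^{-3/2}$ with randomization [13]. Those lower bounds do not apply here, since each agent knows its entire cost.

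Several ingredients are borrowed. The state update and the shrinking quantizer follow [1], and the Lyapunov function is that of [1], [2]. Integral feedback is the principle of sigma-delta modulation [14] and error feedback [7]. Our randomized correction combines Monte Carlo correction of ODE solvers [15] with randomized debiasing [16]. Lower bounds through mixed second derivatives go back to Abelson [17]. Proposition 2 is a determinant version of known bounds for estimating inner products [18]–[20].

Section II formulates the problem. Section III presents the algorithm and the convergence and bandwidth analyses. Section IV gives an example, Section V concludes, and the Appendix contains the lower-bound constructions.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $d(x,X)$ is the distance from $x$ to $X$, and $x_+=\max(x,0)$. The $e_i$ are coordinate vectors. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the graph and on the parameters $m_f,\kappa,M$ below. We write $a\asymp b$ if $cb\le a\le Cb$.

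## II. Problem Formulation

Let $N\ge2$ agents on a connected undirected graph solve
$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$
with solution set $X^*$. The Laplacian $L$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$. Put $\mathbf L=L\otimes I_n$, and stack the primal and dual variables as $z=[\mathbf x;\boldsymbol\lambda]$. Agent $i$ owns the block $[x_i;\lambda_i]$. The PD flow is
$$\dot z=-F(z),\qquad F(z)=G(z)+Az,\qquad A=\begin{bmatrix}\mathbf L&\mathbf L\\-\mathbf L&0\end{bmatrix},\tag{2}$$
where $G(z)=[\nabla f_1(x_1);\dots;\nabla f_N(x_N);0]$. Let $S_t$ be its flow map and let $Z^*=F^{-1}(0)$. At a point of $Z^*$, all $x_i$ equal one element of $X^*$.

**Assumption 1.** Each $f_i$ is convex with an $m_f$-Lipschitz gradient.

**Assumption 2.** Whenever $\|z\|\le4M$,
$$d(z,Z^*)\le\kappa\|F(z)\|.\tag{3}$$

**Assumption 3.** $\|z(0)\|\le M$, and some $z^*\in Z^*$ has $\|z^*\|\le M$.

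**Remark 1.** These are quantitative forms of the assumptions in [1]. If (3) holds on a neighborhood of $Z^*$, compactness gives Assumption 2 with a larger $\kappa$.

By Lemma 1 below, $S_tz(0)$ converges to a point of $Z^*$. The common limit $x^\infty$ of the $x_i$ is called the *selected solution*. Let $\mathcal P_n$ be the class of problems $(f_1,\dots,f_N,z(0))$ satisfying Assumptions 1–3, and let $\mathcal P_X$ be the subclass with $X^*=X$.

An *algorithm of bandwidth $B$* sends at most $B(1+t)$ bits over each directed link during $[0,t]$, on a schedule that does not depend on the problem. The extra $B$ bits allow an initial message. Agents know the graph and the class. The messages and the estimate $\hat x_i(t)$ of agent $i$ are arbitrary Borel functions of its cost, its initial state and the bits it has received. Costs carry the topology of locally uniform convergence. In a randomized algorithm, these functions and the schedule may also depend on a common random seed.

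Define
$$R=\frac{B(1+t)}n,\qquad \operatorname{err}(t)=\max_i\big(\mathbb E\|\hat x_i(t)-x^\infty\|^2\big)^{1/2}.$$
Let $\mathcal E_{\rm det}(\mathcal P)$ and $\mathcal E_{\rm ran}(\mathcal P)$ be the infima of $\sup_{\mathcal P}\operatorname{err}(t)$ over deterministic and randomized algorithms. We assume $R\ge1$ throughout.

## III. Main Result

Subsection A describes the algorithm, Subsection B proves its convergence, and Subsection C determines the optimal relation between bandwidth and accuracy.

### A. The Compensated QDPD Algorithm

Set
$$\Lambda=m_f+2\sigma_N,\qquad \eta=\frac1{4e^2\Lambda\kappa^2},\qquad \rho=6\Lambda M.$$
The map $F$ is monotone and $\Lambda$-Lipschitz, and $\|A\|\le\Lambda$. Choose sampling times $0=t_0<t_1<\cdots$ with nondecreasing periods $T_k=t_{k+1}-t_k$, and put $l_k=4\Lambda\rho e^{-\eta t_k}$.

**1. Quantized Communication Step**

i) *Quantizer.* For an accuracy $r$, cover the ball of radius $36r$ in $\mathbb R^{2n}$ by at most $(1+72\sqrt N)^{2n}$ balls of radius $r/\sqrt N$. Each agent sends the index of the center nearest to its block. This takes $Cn$ bits. If the stacked input has norm at most $36r$, the stacked error is at most $r$, and we call the quantizer unsaturated.

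ii) *Encoder.* Let $q$ be the decoded signal, and put
$$E(t)=\int_0^t(z-q)\,ds,\qquad v_k=\dot z(t_k^-).$$
At time $t_k$, $k\ge1$, the agents quantize their blocks of
$$v_k-\hat v_{k-1},\qquad z(t_k)-q(t_k^-),\qquad E(t_k)$$
with accuracies $l_kT_k$, $l_kT_k^2$ and $l_kT_k^3$. Adding back the known offsets gives estimates $\hat v_k,\hat z_k,\hat E_k$ of $v_k,z(t_k),E(t_k)$.

iii) *Decoder.* On $[t_k,t_{k+1})$,
$$q(t)=\hat z_k+(t-t_k)\hat v_k+\hat E_k/T_k.\tag{4}$$

**2. State Update Step**

The states follow
$$\dot z=-G(z)-Aq+u.\tag{5}$$
Each agent needs only its own and its neighbors' blocks of $q$. The input $u$ is zero except in the randomized variant of Subsection C.

**Algorithm 1.**

1. Transmit $z(0)$ with accuracy $l_0T_0^2$. Then transmit $v_0=-G(z(0))-A\hat z_0$ with accuracy $l_0T_0$. Set $\hat E_0=0$.
2. For $k=0,1,\dots$, integrate (4)–(5) up to $t_{k+1}$, and then send the three quantized vectors to all neighbors.

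For $T_0\le1$, the first step takes at most $Cn\log(2/T_0)$ bits per link.

### B. Convergence Analysis

We begin with the response of the flow to perturbations.

**Lemma 1.** *Let $\dot y=-F(y)+p$ on $[0,t']$. For $0\le s\le t\le t'$,*
$$\|y(t)-S_{t-s}y(s)\|\le\int_s^t\|p\|,\tag{6}$$
$$\|y(t)-S_{t-s}y(s)\|\le(1+\Lambda(t-s))\max_{s\le r\le t}\Big\|\int_s^rp\Big\|.\tag{7}$$
*If $y(0)=z(0)$ and $\|p(t)\|\le\eta Me^{-\eta t}$ on $[0,t']$, then $\|F(y(t))\|\le\rho e^{-\eta t}$ on $[0,t']$.*

*Proof.* Monotonicity gives (6) and shows that $S_t$ is nonexpansive. Comparing a trajectory with its time shifts shows that $\|F(S_tz)\|$ is nonincreasing. Applying (6) to $y(r)-\int_s^rp$ gives (7).

Fix a state $\zeta$ with $\|\zeta\|\le4M$, and let $z'=[\mathbf x';\boldsymbol\lambda']$ be its nearest point in $Z^*$. Define
$$V(z)=2\sigma_N\|z-z'\|^2+\sum_i\big(f_i(x_i)-f_i(x_i')\big)+\tfrac12\mathbf x^T\mathbf L\mathbf x+\boldsymbol\lambda^T\mathbf L\mathbf x.$$
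Since $F(z')=0$, the last three terms equal
$$\sum_i\big(f_i(x_i)-f_i(x_i')-\nabla f_i(x_i')^T(x_i-x_i')\big)+\tfrac12(\mathbf x-\mathbf x')^T\mathbf L(\mathbf x-\mathbf x')+(\boldsymbol\lambda-\boldsymbol\lambda')^T\mathbf L(\mathbf x-\mathbf x').$$
Hence $0\le V\le2\Lambda\|z-z'\|^2$. Writing $F_{\mathbf x}$ for the primal block of $F$, along (2) we have
$$\dot V\le-4\sigma_N\mathbf x^T\mathbf L\mathbf x-\|F_{\mathbf x}\|^2+\|\mathbf L\mathbf x\|^2\le-\|F\|^2.$$
With (3), this gives $s\|F(S_s\zeta)\|^2\le2\Lambda\kappa^2\|F(\zeta)\|^2$. For $s_0=1/(2\eta)$, it follows that $\|F(S_{s_0}\zeta)\|\le e^{-1}\|F(\zeta)\|$.

Under the bound on $p$, (6) gives $\|y-z^*\|\le3M$, so $\|y\|\le4M$. For $t\le s_0$,
$$\|F(y(t))\|\le2\Lambda M+\Lambda M/2\le\rho e^{-\eta t}.$$
For $t\ge s_0$,
$$\|F(y(t))\|\le e^{-1}\|F(y(t-s_0))\|+\tfrac1{12}\rho e^{1/2-\eta t}.$$
Since $e^{-1/2}+e^{1/2}/12<1$, induction over intervals of length $s_0$ completes the proof. ∎

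For the algorithm, put $y=z-AE$. Then (5) becomes
$$\dot y=-F(y)+p,\qquad p=F(y)-F(z)+u.\tag{8}$$
The perturbation is therefore controlled by the integral $E$, which the encoder keeps one order smaller than $z-q$.

**Lemma 2.** *Let $C_0=180\sqrt N\Lambda^2$. There is a constant $\bar T\in(0,1]$ with the following property. Suppose that $T_k\le\bar T$, and that $u$ is constant on each $[t_k,t_{k+1})$ with $\|u\|\le C_0l_kT_k^3$. Then no quantizer saturates, and on $[t_k,t_{k+1})$,*
$$\|E\|\le30l_kT_k^3,\qquad\|p\|\le Cl_kT_k^3,\qquad\|\dot z\|+\|F(z)\|\le Cl_k.\tag{9}$$

*Proof.* Take $\bar T$ small enough that $l_k\le2l_{k+1}$. Write $l=l_k$ and $T=T_k$. We prove by induction that the three estimates at $t_k$ have their stated accuracies and that
$$\|v_k+F(z(t_k))\|\le lT,\qquad\|E(t_k)\|\le12lT^3,\qquad\|F(z(t_k))\|\le\frac l{2\Lambda}.\tag{10}$$
This holds for $k=0$ if $\Lambda\bar T\le1$.

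Assume it holds for $k$. Suppose that $\|\dot z+F(z(t_k))\|\le2lT$ on $[t_k,t)$, where $t<t_{k+1}$. Then $\|\dot z-\hat v_k\|\le4lT$ there. With $r(t)=z(t)-\hat z_k-(t-t_k)\hat v_k$, we obtain successively
$$\|r(t)\|\le5lT^2,\qquad\|z(t)-q(t)\|\le18lT^2,\qquad\|E(t)\|\le30lT^3.\tag{11}$$
For small $\bar T$, it follows that
$$\|\dot z(t)+F(z(t))\|=\|A(z-q)+u\|\le lT/2,$$
$$\|F(z(t))-F(z(t_k))\|\le\Lambda T\big(l/(2\Lambda)+2lT\big)\le lT.$$
The supposed bound thus holds at $t$ with $3/2$ in place of $2$. By continuity, all these estimates hold throughout the interval.

By (8), $\|p\|\le(30\Lambda^2+C_0)lT^3$. For small $\bar T$ this is at most $\eta Me^{-\eta t}$, as it is on all earlier intervals. Lemma 1 now yields
$$\|F(z(t_{k+1}))\|\le\rho e^{-\eta t_{k+1}}+30\Lambda^2lT^3\le l_{k+1}/(2\Lambda).$$
Also $\|v_{k+1}+F(z(t_{k+1}))\|\le lT/2$. By (4),
$$\|E(t_{k+1})\|=\Big\|E(t_k)-\hat E_k+\int_{t_k}^{t_{k+1}}r\Big\|\le6lT^3.$$
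This proves (10) for $k+1$. The three quantizer inputs have norms at most $4lT$, $18lT^2$ and $6lT^3$, so none saturates. ∎

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with constant period $T\le\bar T$ has bandwidth at most $Cn/T$ and the following properties.*

*i) The state converges to a point $z(\infty)\in Z^*$, and $\|z(t)-z(\infty)\|\le Ce^{-\eta t}$.*

*ii) $\sup_{t\ge0}\|z(t)-S_tz(0)\|\le CT^3$.*

*iii) If $X^*$ is affine, every $x_i(t)$ converges to $x^\infty$.*

*Proof.* Part i) follows from the last bound in (9). Part ii) follows from (6), (8), (9) and $\|z-y\|\le\Lambda\|E\|$.

For iii), write $X^*=x^*+Y$ with $Y$ a subspace. The convex functions $f_i$ have a constant sum on $X^*$, so each is affine there. Hence, for all $x$ and all $h\in Y$,
$$f_i(x^*)+\nabla f_i(x^*)^Th\ge f_i(x)+\nabla f_i(x)^T(x^*+h-x).$$
This forces $\nabla f_i(x)-\nabla f_i(x^*)\perp Y$. Under both (2) and (5), therefore, $\sum_i\dot x_i=-\sum_i\nabla f_i(x_i)$ is orthogonal to $Y$. Both primal limits equal the projection of the initial average onto $X^*$. ∎

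The parameter rules in [1] are defined only for sufficiently small $\kappa$. Theorem 1 holds for every $\kappa$.

### C. Bandwidth Analysis

The lower bounds rest on three propositions, proved in the Appendix. The first shows that the selected solution encodes an inner product of private data. Let agents 1 and 2 be adjacent.

**Proposition 1.** *Let $n=1$. There exist $\theta\in(0,1]$, $\delta_*\in(0,\theta/4]$, a time $t_*$, an initial state $z^0$ and compact intervals $I_1,I_2\subset(0,\infty)$, depending only on the graph, for which the following holds.*

*Let $\mathcal X$ be the Banach space of pairs $P=(P_1,P_2)$ of $C^2$ functions on $\mathbb R$ with $P_i=0$ outside $I_i$, normed by $\max_i\|P_i''\|_\infty$. Let $\mathcal U$ be its open ball of radius $\delta_*$ about zero. For $P\in\mathcal U$, let $\Phi(P)$ be the solution selected from $z^0$ for*
$$f_i(x)=\tfrac\theta2x_+^2+P_i(x)\quad(i=1,2),\qquad f_i=0\quad(i>2).$$

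*i) $\Phi$ is continuous and equals $\frac1N\sum_ix_i(t_*)$.*

*ii) Fix a $C^\infty$ pair $\bar P\in\mathcal U$ and a neighborhood of it in $\mathcal U$. For every large $m$, this neighborhood contains a family $(P_1^a,P_2^b)$, affine in $a,b\in[-1,1]^m$, with*
$$\Phi(P_1^a,P_2^b)=\varphi_1(a)+\varphi_2(b)+a^T\Gamma b+O(m^{-4}).\tag{12}$$
*Here $\varphi_1,\varphi_2$ are continuous, and $\Gamma$ is diagonal with $|\Gamma_{kk}|\ge cm^{-4}$. The constants may depend on $\bar P$ and the neighborhood, but not on $m,a,b$.*

**Proposition 2.** *Two parties hold $a^1,\dots,a^n\in[-1,1]^m$ and $b^1,\dots,b^n\in[-1,1]^m$, respectively. They wish to estimate*
$$\Psi_r=\varphi_1(a^r)+\varphi_2(b^r)+(a^r)^T\Gamma b^r,\qquad r=1,\dots,n,$$
*where $\Gamma$ is any $m\times m$ matrix and $\varphi_1,\varphi_2$ are continuous. They exchange at most $\ell$ bits. Each then outputs a vector, and $\hat\Psi$ is the sum of the two outputs. Then*
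$$\sup_{a,b}\Big(\tfrac1n\mathbb E\|\hat\Psi-\Psi\|^2\Big)^{1/2}\ge\frac{m^\beta}{2\pi e}\,|\det\Gamma|^{1/m}\,2^{-\ell/(nm)},\tag{13}$$
*with $\beta=1$ for deterministic protocols and $\beta=1/2$ for randomized ones.*

**Proposition 3.** *Under Assumption 1, suppose that $X^*\ne\emptyset$, that every $\nabla f_i$ vanishes on $X^*$, and that $f-\min f\ge\mu\,d(\cdot,X^*)^2$ with $\mu>0$. Then (3) holds globally, with $\kappa$ depending only on the graph, $m_f$ and $\mu$.*

We also use scaling. Replacing $(f_i,z(0))$ by $(s^2f_i(\cdot/s),sz(0))$ multiplies the trajectory by $s$ and preserves $m_f$ and $\mu$.

**Theorem 2.** *There is $\kappa_0$, depending only on the graph, such that for $m_f\ge2\sigma_N$, $\kappa\ge\kappa_0$ and $M>0$,*
$$\mathcal E_{\rm det}(\mathcal P_n)\asymp R^{-3},\qquad\mathcal E_{\rm ran}(\mathcal P_n)\asymp R^{-7/2},$$
*uniformly in $n$, $B$ and $t$. The upper bounds hold for all $m_f,\kappa,M$, and each is attained by one algorithm at all times.*

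*Proof.* **Deterministic upper bound.** Local computation is unrestricted, so the agents can simulate Algorithm 1 at whatever speed the links allow. Put $H=(4\ln2)/\eta$ and $K_0=\lceil H/\bar T\rceil$. Run $J$ starts from $z(0)$ and has phases $j=0,\dots,J-1$. Phase $j$ has simulated duration $H$ and consists of $K_02^{J-j}$ equal periods. The run uses at most $Cn2^J$ bits per link.

In phase $j$,
$$l_k\le C16^{-j},\qquad T_k\le2^{j-J}.\tag{14}$$
By (9), the integral of $\|p\|$ over the run is at most $C\sum_j16^{-j}8^{j-J}\le C8^{-J}$. At time $JH$, both $\|z-y\|$ and the distance of the ideal state from its limit are at most $C16^{-J}$. By (6), the final error is at most $C8^{-J}$.

Perform runs $J=1,2,\dots$ in turn, and output the latest completed result, or zero if there is none. Once $R$ exceeds a constant, the latest run has $2^J\ge cR$. This gives error at most $CR^{-3}$.

**Randomized upper bound.** We use $u$ to cancel, in expectation, the defects
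$$\Delta_k=\int_{t_k}^{t_{k+1}}\big(F(z)-F(y)\big)\,dt.$$
From the seed, draw independently $\tau_k$ uniform on $[t_k,t_{k+1}]$ and $s_k\in\{1,2,\dots\}$ with $\Pr(s_k=s)=2^{-s}$.

Repeatedly covering a ball by balls of half its radius gives approximations $E^{(0)}=0,E^{(1)},\dots$ of $E(\tau_k)$. Each block of $E^{(s)}$ has error at most $30l_kT_k^32^{-s}$, and each refinement costs $Cn$ bits. At time $t_{k+1}$, every agent sends its first $s_k$ refinements to all agents within two hops. Each agent can then compute its block of
$$\hat\Delta_k=T_k2^{s_k}\Big[F\big(z(\tau_k)-AE^{(s_k-1)}\big)-F\big(z(\tau_k)-AE^{(s_k)}\big)\Big].$$
The earlier draws determine the trajectory up to $t_{k+1}$. Conditionally on them, the expectation over $s_k$ telescopes and gives $\mathbb E\hat\Delta_k=\Delta_k$. Moreover, $\|\hat\Delta_k\|\le90\sqrt N\Lambda^2l_kT_k^4$ always.

Set $u=\hat\Delta_k/T_{k+1}$ on the next interval. This satisfies the hypothesis of Lemma 2, interval by interval.

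Within phase $j$, the running integral of $p$ is a partial sum of the martingale differences $\hat\Delta_k-\Delta_k$, plus at most three boundary terms. By (14), each difference and each boundary term has norm at most $C16^{-J}$. Doob's inequality and (7) give
$$\Big(\mathbb E\big\|y((j+1)H)-S_Hy(jH)\big\|^2\Big)^{1/2}\le C16^{-J}2^{(J-j)/2}.$$
Since $S_H$ is nonexpansive, the total error is at most the sum of these bounds, which is at most $C2^{-7J/2}$.

The corrections cost $Cn\sum_ks_k$ bits per link. If $\sum_ks_k$ exceeds four times the number of periods, skip the run and take zero as its result. This has probability at most $\exp(-c2^J)$ and causes error at most $3M$. Successive runs therefore give error at most $CR^{-7/2}$.

**Lower bounds.** Use Proposition 1 with $\bar P=0$. Place the problem indexed by $(a^r,b^r)$ in coordinate $r$, sum the costs over the coordinates, and scale by $s=M/(\sqrt n\|z^0\|)$. By Proposition 3, these problems lie in $\mathcal P_n$ for a suitable $\kappa_0$. Coordinate $r$ of $x^\infty$ is $s\Phi(P_1^{a^r},P_2^{b^r})$.

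Regard agent 1 as one party and all other agents as the other. They exchange at most $2NnR$ bits. Take $m=\max(m_0,\lceil R\rceil)$. Then (12) and (13) give
$$\sup\operatorname{err}(t)\ge cm^{\beta-4}-Cm^{-4}.\tag{15}$$
For a large constant $m_0$, this proves both lower bounds. ∎

**Corollary 1.** *Under the conditions of Theorem 2, let $B\ge n$. For every deterministic algorithm of bandwidth $B$, some problem in $\mathcal P_n$ satisfies $\sup_t\|\hat{\mathbf x}(t)-\mathbf x(t)\|\ge c(n/B)^3$, where $\mathbf x(t)$ is the ideal trajectory. Thus Theorem 1 ii) has the optimal order.*

*Proof.* By Proposition 1 i), the average of the outputs at time $t_*$ estimates $x^\infty$. Proposition 2 allows an estimate of this form, so (15) applies with $R=B(1+t_*)/n$. ∎

We can now characterize the solution sets that allow a linear rate.

**Theorem 3.** *Let $X\subset\mathbb R^n$ be nonempty, closed and convex.*

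*i) If $X$ is affine, one deterministic algorithm achieves $\operatorname{err}(t)\le Ce^{-cR}$ on $\mathcal P_X$ at all times.*

*ii) If $X$ is not affine, then for all sufficiently large $m_f,\kappa,M$,*
$$\mathcal E_{\rm det}(\mathcal P_X)\asymp R^{-3},\qquad\mathcal E_{\rm ran}(\mathcal P_X)\asymp R^{-7/2},$$
*with constants that may depend on $X$.*

*iii) In case ii), for every deterministic algorithm of finite bandwidth there is a single problem in $\mathcal P_X$ on which*
$$\limsup_{t\to\infty}t^p\operatorname{err}(t)=\infty\quad\text{for all }p>3.$$
*The same holds for randomized algorithms with $p>7/2$.*

*Proof.* i) Simulate Algorithm 1 with period $\bar T$ and apply Theorem 1 i) and iii).

ii) The upper bounds follow from Theorem 2. For the lower bounds, choose a relative interior point $x_o$ of $X$. Since $X$ is not affine, its relative boundary is nonempty. Let $x_b=x_o+r\nu$ be a nearest relative boundary point, with $r>0$ and $\|\nu\|=1$.

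Within the affine hull of $X$, a supporting hyperplane at $x_b$ must be tangent to the ball of radius $r$ about $x_o$. Hence $\nu^T(x-x_b)\le0$ on $X$. Also $x_b+y\nu\in X$ for $-r\le y\le0$.

Let $s=r/\|z^0\|$. For $P\in\mathcal U$, take $f_i=0$ for $i>2$, and for $i=1,2$ take
$$f_i(x)=\tfrac\theta4d(x,X)^2+g_i\big(\nu^T(x-x_b)\big),\qquad g_i(y)=\tfrac\theta4y_+^2+s^2P_i(y/s).$$
Each $g_i$ is convex and vanishes on $(-\infty,0]$. Thus $X^*=X$, and Proposition 3 applies. For $y\ge-r$,
$$\nabla f_i(x_b+y\nu)=\big(\theta y_++sP_i'(y/s)\big)\nu.$$
Start from $x_i(0)=x_b+sx_i^0\nu$ and $\lambda_i(0)=s\lambda_i^0\nu$. The scaled scalar trajectory has norm at most $r$, since zero is an equilibrium. The flow therefore reproduces it along this line, and $x^\infty=x_b+s\Phi(P)\nu$. The proof of (15) applies, now with one coordinate and constants depending on $X$.

iii) Put $p_0=4-\beta$. Suppose the claim fails. Then, under the embedding in ii), $\mathcal U$ is covered by the Borel sets
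$$\mathcal U_k=\{P:\operatorname{err}(t)\le kt^{-p_0-1/k}\text{ for all integers }t\ge k\}.$$
By Baire's theorem, some $\mathcal U_k$ is comeager in a ball. Smooth pairs are dense in $\mathcal X$, so we may center this ball at a smooth $\bar P$. Apply Proposition 1 in the concentric ball of half the radius.

Given $t$, choose $m$ as for (15). Round $a$ and $b$ to a finite grid, fine enough that (12) still holds with the unrounded $a,b$ on the right. The family is now finite. A finite union of translates of a meager set is meager. Hence an arbitrarily small common translation in $\mathcal X$ moves the whole family into $\mathcal U_k$.

By continuity of $\Phi$, (12) persists. Agent 1's cost still depends only on $a$, and agent 2's only on $b$. Thus some member of $\mathcal U_k$ has $\operatorname{err}(t)\ge ct^{-p_0}$, with $c$ independent of $t$. For large $t$, this contradicts the definition of $\mathcal U_k$. ∎

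Finally, consider the discrete-time iteration
$$z^{k+1}=z^k-\alpha F(z^k).\tag{16}$$

**Theorem 4.** *Under the conditions of Theorem 2, with $\kappa_0$ enlarged if necessary, fix any sufficiently small $\alpha>0$. Then (16) converges linearly on $\mathcal P_n$. If its primal limit replaces $x^\infty$ in the definition of the error, then*
$$e^{-C\sqrt R}\le\mathcal E_{\rm ran}(\mathcal P_n)\le\mathcal E_{\rm det}(\mathcal P_n)\le Ce^{-c\sqrt R},$$
*with constants that may depend on $\alpha$.*

The proof is in the Appendix.

## IV. Example

We compare two regression problems.

i) For least squares, $f_i(x)=\|H_ix-h_i\|^2$. The map $F$ is affine, so (3) holds, and $X^*$ is affine even if the data are rank deficient. From $z(0)=0$, Algorithm 1 reaches the minimum-norm solution at a linear rate.

ii) For scalar losses with a dead zone, such as those in [1], $X^*$ can be an interval. Take $X^*=[0,1]$, known to all agents. They can output a minimizer without communicating. By Theorem 3, reaching the selected one requires polynomially many bits.

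The worst-case bounds in ii) remain true for piecewise quadratic costs, for which $F$ is polyhedral. To see this, replace each $P_i'$ in the hard family by its piecewise linear interpolant on a fine grid. The curvature bounds are preserved. By (6), a sufficiently fine grid changes $\Phi$ by only $O(m^{-4})$, so (12) is unaffected.

The table lists the bits per link and coordinate needed for accuracy $\varepsilon$.

| Target | Deterministic | Randomized |
|---|---|---|
| Some minimizer | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| Limit of (2), affine $X^*$ | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| Limit of (16), over $\mathcal P_n$ | $\Theta(\log^2\frac1\varepsilon)$ | $\Theta(\log^2\frac1\varepsilon)$ |
| Limit of (2), any non-affine $X^*$ | $\Theta(\varepsilon^{-1/3})$ | $\Theta(\varepsilon^{-2/7})$ |

## V. Conclusion

Metric subregularity allows linear convergence to some minimizer at any positive bandwidth. It guarantees linear convergence to the minimizer selected by the PD flow exactly when the solution set is affine. For all other solution sets, the optimal exponents are $3$ for deterministic algorithms and $7/2$ for randomized ones, and compensated QDPD algorithms attain them. The bounds over $\mathcal P_n$ are sharp in bandwidth, time and dimension. Their dependence on the graph and on $\kappa$ has not been optimized.

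## VI. Appendix

### A. Proof of Proposition 1

**Step 1: A trajectory that ends inside the solution set.** Take $P=0$, and start from $\mathbf x=0$, $\boldsymbol\lambda=e_2-e_1$. Let $x_{\rm av}$ be the average of the $x_i$, and let $\zeta$ be the projection of $z$ onto $\mathbf 1^\perp\times\mathbf 1^\perp$. Since
$$\dot x_{\rm av}=-\tfrac\theta N\big((x_1)_++(x_2)_+\big),$$
we have $x_{\rm av}\le0$ and $(x_i)_+\le\|\zeta\|$. Thus $\dot\zeta=-A\zeta+O(\theta\|\zeta\|)$. On this subspace, $-A$ has eigenvalues $-\sigma_je^{\pm\mathrm i\pi/3}$, $j\ge2$. For small $\theta$, therefore, $\|\zeta(t)\|\le Ce^{-ct}$, with constants independent of $\theta$.

Initially $\dot x_1\ge2$ and $\dot x_2\le-2$, and $\dot z$ is Lipschitz uniformly in $\theta\le1$. So $x_1(t)\ge t$ on a fixed initial interval, after which $x_{\rm av}\le-c_1\theta$. Hence all $x_i(t)\le-c_1\theta/2$ for $t\ge t_*=C\log(1/\theta)$. Fix $\theta$ so small that $\theta t_*\le1/4$.

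**Step 2: A generic initial state.** Work in the invariant hyperplane $\mathcal H=\{\mathbf 1^T\boldsymbol\lambda=0\}$. By nonexpansiveness, there are a small open ball $O\subset\mathcal H$ near the preceding initial state and a time $\tau>0$ such that every trajectory from $O$ satisfies
$$x_1,x_2>0\ \text{ and }\ \dot x_1>0>\dot x_2\ \text{ on }[0,\tau],\qquad x_1,x_2\le-c_1\theta/4\ \text{ on }[t_*,\infty).$$
We remove two null sets from $O$.

First, for $i=1,2$, the conditions $x_i=\dot x_i=0$ define a subspace of codimension two in $\mathcal H$. The initial states whose trajectories meet it form a null set, because $(t,z)\mapsto S_{-t}z$ is locally Lipschitz.

Second, consider the initial states for which the planar curve $(x_1,x_2)$ returns to its starting point. A return can occur only at a time $t>\tau$. On $[0,\tau]$, the difference $\xi$ of two trajectories from $O$ solves a fixed linear equation, with
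$$\tfrac d{dt}\|\xi\|^2=-2\xi_{\mathbf x}^T\big(L+\theta e_1e_1^T+\theta e_2e_2^T\big)\xi_{\mathbf x}.$$
If this derivative vanishes identically, then $\xi_{\mathbf x}=0$ and $L\xi_{\boldsymbol\lambda}=0$, so $\xi=0$. Thus, for $t\ge\tau$, the maps $S_t$ have a common Lipschitz constant less than one on $O$. Consequently $z\in O$ is a Lipschitz function of the pair $(t,z-S_tz)$. At a return, $z-S_tz$ lies in a fixed subspace of codimension two. These initial states therefore also form a null set.

Choose $z^0\in O$ outside both sets. By Sard's theorem, there are arbitrarily small $t'>0$ for which $x_i(t')$ is a regular value of $x_i(\cdot)$ for $i=1,2$. Take such a $t'$, and let $I_i$ be a sufficiently small closed interval centered at $x_i(t')$. The trajectory then has three properties.

(a) $x_1,x_2\le-c$ on $[t_*,\infty)$.

(b) For $i=1,2$, we have $x_i(0)\notin I_i\cup\{0\}$, and $\dot x_i\ne0$ whenever $x_i\in I_i\cup\{0\}$.

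(c) The curve $(x_1,x_2)$ meets $I_1\times I_2$ only during $(0,\tau)$, and lies in its interior during a nondegenerate closed interval $W$. On $[0,\tau]$, $\dot x_1>0>\dot x_2$.

By (6), a small $P$ changes the trajectory only slightly in $C^1[0,t_*]$. After $t_*$, nonexpansiveness keeps it in the region where all gradients vanish. So (a)–(c) hold throughout $\mathcal U$ if $\delta_*$ is small. The average is constant after $t_*$, which together with (6) proves part i).

**Step 3: The perturbation.** Let $\bar z$ and $\bar F$ correspond to $\bar P$. Split $W$ into $m$ intervals of length $h=|W|/m$, with left endpoints $s_k$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ and a small $\delta>0$. Put
$$\pi_1(t)=\delta h^2\sum_ka_k\psi'\Big(\frac{t-s_k}h\Big),\qquad\pi_2(t)=\delta h^2\sum_kb_k\psi\Big(\frac{t-s_k}h\Big).$$
Define $Q_i(\bar x_i(t))=\pi_i(t)$ for $t\in W$, and $Q_i=0$ outside $\bar x_i(W)$. Since $\bar x_i$ is smooth with nonzero derivative on $W$,
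$$\|Q_i^{(r)}\|_\infty\le C\delta h^{2-r},\qquad r=0,1,2.\tag{17}$$
Set $P_1^a=\bar P_1+Q_1$ and $P_2^b=\bar P_2+Q_2$. A small $\delta$, independent of $m$, places these pairs in the given neighborhood. Let $z$ be the corresponding trajectory, and put $\xi=z-\bar z$.

By (b), $\bar x_i$ crosses $I_i$ in finitely many monotone passages. On each passage, $Q_i'(\bar x_i)=\frac d{dt}[Q_i(\bar x_i)]/\dot{\bar x}_i$, and $1/\dot{\bar x}_i$ is Lipschitz. Integration by parts gives $\int_0^tQ_i'(\bar x_i)=O(h^2)$. Now $\bar z$ solves the perturbed equation with forcing $\sum_{i=1,2}Q_i'(\bar x_i)e_i$. Hence (7) gives
$$\|\xi(t)\|=O(h^2)\quad\text{on }[0,t_*].\tag{18}$$

**Step 4: The adjoint equation.** Let $J(t)=D\bar F(\bar z(t))$, which exists at all but finitely many times. Solve
$$\dot w=J^Tw,\qquad w(t_*)=w_*=[\mathbf 1;0]/N.$$
We have $J+J^T\succeq0$ and $A^Tw_*=0$, so $\|J^Tw_*\|\le2\theta/N$. Integrating backward gives $\|w-w_*\|\le2\theta t_*/N$. In particular,
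$$w_1,w_2\ge1/(2N).\tag{19}$$

The remainder $\bar F(z)-\bar F(\bar z)-J\xi$ is $O(h^4)$, except when zero lies between $x_i$ and $\bar x_i$ for $i=1$ or $2$. By (b) and (18), these exceptional times have measure $O(h^2)$, and the remainder is $O(h^2)$ there. Integrating $\frac d{dt}(w^T\xi)$ yields
$$\Phi(P_1^a,P_2^b)-\Phi(\bar P)=-\sum_{i=1,2}\int_0^{t_*}w_iQ_i'(x_i)\,dt+O(h^4).\tag{20}$$

**Step 5: The interaction term.** Let $U_i(z)$ be the $x_i$-component of $-\bar F(z)$. Since agents 1 and 2 are adjacent, $\partial U_1/\partial x_2=1$. Thus
$$\dot x_1=U_1-Q_1',\qquad\dot U_1=\Omega-Q_2'(x_2),\qquad\Omega=-\nabla U_1^T\bar F-\frac{\partial U_1}{\partial x_1}Q_1'.$$
For small $h$, the passages of $x_1$ through $I_1$ correspond to those of $\bar x_1$. On each, $U_1$ is bounded away from zero, and the two trajectories reach a given $x$ at times differing by $O(h^2)$.

On one passage, use $x=x_1$ as the integration variable. Apply the identity
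$$\frac1{U_1-Q_1'}=\frac1{U_1}+\frac{Q_1'}{U_1(U_1-Q_1')}$$
and integrate the first resulting term by parts. With the $dx$-integral oriented along the passage,
$$\int w_1Q_1'\,dt=\int\Big[\frac{w_1(Q_1')^2}{U_1}-Q_1\Big(\frac{\dot w_1}{U_1}-\frac{w_1\Omega}{U_1^2}\Big)\Big]\frac{dx}{U_1-Q_1'}-\int\frac{w_1}{U_1^2}Q_1(x_1)Q_2'(x_2)\,dt.\tag{21}$$

Near the passage, $w_1$ and $\dot w_1=(\theta+\bar P_1''(\bar x_1))w_1+(A^Tw)_1$ are Lipschitz in $t$. Hold $Q_1(x)$ and $Q_1'(x)$ fixed. By (17), the $dx$-integrand is then Lipschitz in $(t,z)$ with constant $O(h^2)$. Replace $(t,z)$ by the time and state at which $\bar x_1$ reaches $x$. This costs $O(h^4)$ and leaves a continuous function of $a$ alone.

In the last integral of (21), replacing $z$ by $\bar z$ also costs $O(h^4)$, by (17) and (18). By (c), the new integrand vanishes outside $W$. On $W$, we have $Q_i'(\bar x_i)=\dot\pi_i/U_i$.

The same argument applies to agent 2. With $U_i$ evaluated along $\bar z$, (20) becomes
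$$\Phi=\varphi_1(a)+\varphi_2(b)+\int_W\Big(\frac{w_1\pi_1\dot\pi_2}{U_1^2U_2}+\frac{w_2\pi_2\dot\pi_1}{U_2^2U_1}\Big)dt+O(h^4).$$
Integrate the second term by parts, using $\pi_1\pi_2=O(h^4)$. Up to $O(h^4)$, the integral equals
$$\int_W\chi\,\pi_1\dot\pi_2\,dt=\delta^2h^4\sum_ka_kb_k\int_0^1\chi(s_k+hs)\psi'(s)^2\,ds,\qquad\chi=\frac{w_1/U_1-w_2/U_2}{U_1U_2}.$$
Since $U_1>0>U_2$ on $W$, (19) gives $\chi\le-c$. This proves (12). ∎

### B. Proof of Proposition 2

Put $D=nm$. For a fixed seed, the transcripts partition the inputs into at most $2^\ell$ rectangles $\mathcal A\times\mathcal B$. On each rectangle, $\hat\Psi$ is a function of $a$ plus a function of $b$.

*Deterministic case.* Let $\varepsilon$ be the left side of (13). Some rectangle has $\operatorname{vol}\mathcal A\operatorname{vol}\mathcal B\ge4^D2^{-\ell}$. For $a,a'\in\mathcal A$ and $b,b'\in\mathcal B$, take the alternating sum of the errors at the four corners and sum over $r$. This gives
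$$|(a-a')^T(I_n\otimes\Gamma)(b-b')|\le4n\varepsilon.$$
Let $\mathcal K$ be the closed convex hull of $\mathcal A-\mathcal A$, and let $\mathcal K^\circ$ be its polar. Then $(I_n\otimes\Gamma)(\mathcal B-b')\subset4n\varepsilon\mathcal K^\circ$.

The Blaschke–Santaló inequality [21] states that, for an origin-symmetric convex body, $\operatorname{vol}\mathcal K\operatorname{vol}\mathcal K^\circ$ is at most the squared volume of the Euclidean unit ball. That square is at most $(2\pi e/D)^D$. Hence
$$|\det\Gamma|^n4^D2^{-\ell}\le(4n\varepsilon)^D(2\pi e/D)^D,$$
which is (13) with $\beta=1$.

*Randomized case.* Draw $a,b$ uniformly and fix the seed. On a rectangle of probability $p>0$, they are independent and uniform on $\mathcal A$ and $\mathcal B$. Let $\Sigma_r,\Sigma_r'$ be the conditional covariances of $a^r,b^r$.

The variable $(a^r-\mathbb Ea^r)^T\Gamma(b^r-\mathbb Eb^r)$ is orthogonal to every function of $a$ alone and to every function of $b$ alone. So the conditional mean squared error in coordinate $r$ is at least
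$$\operatorname{tr}(\Sigma_r\Gamma\Sigma_r'\Gamma^T)\ge m|\det\Gamma|^{2/m}(\det\Sigma_r\det\Sigma_r')^{1/m}.$$
Subadditivity of entropy and the Gaussian entropy bound give $\prod_r\det\Sigma_r\ge(\operatorname{vol}\mathcal A)^2(2\pi e)^{-D}$, and likewise for $\mathcal B$. By the arithmetic-geometric mean inequality, the average over $r$ is at least
$$16m|\det\Gamma|^{2/m}p^{2/D}/(2\pi e)^2.$$
Average over rectangles, using $\sum p^{1+2/D}\ge2^{-2\ell/D}$, and then over the seed. This gives (13) with $\beta=1/2$. ∎

### C. Proof of Proposition 3

Let $\varepsilon=\|F(z)\|$, let $x_{\rm av}$ be the average of the $x_i$, and let $x'$ be its projection onto $X^*$. The dual block of $F$ gives $\|\mathbf x-\mathbf 1\otimes x_{\rm av}\|\le\varepsilon/\sigma_2$. Summing the primal blocks then gives $\|\nabla f(x_{\rm av})\|\le C\varepsilon$. By convexity,
$$\mu\|x_{\rm av}-x'\|^2\le\|\nabla f(x_{\rm av})\|\,\|x_{\rm av}-x'\|.$$
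Hence $\|\mathbf x-\mathbf 1\otimes x'\|\le C\varepsilon$. It follows that $\|G(z)\|\le C\varepsilon$ and $\|\mathbf L\boldsymbol\lambda\|\le C\varepsilon$. If $\boldsymbol\lambda'$ is the projection of $\boldsymbol\lambda$ onto $\ker\mathbf L$, then $[\mathbf 1\otimes x';\boldsymbol\lambda']$ lies in $Z^*$ and is within $C\varepsilon$ of $z$. ∎

### D. Proof of Theorem 4

**Step 1: Upper bound.** Interpolate (16) linearly, placing $z^k$ at time $k\alpha$. The interpolant solves $\dot y=-F(y)+p$ with $\|p\|\le\alpha\Lambda\|F(z^k)\|$. For small $\alpha$, induction and Lemma 1 give $\|F(z^k)\|\le\rho e^{-\eta\alpha k}$. So (16) converges linearly.

Simulate $K$ steps, transmitting each state with accuracy $e^{-K}(1+\alpha\Lambda)^{-K}$. The accumulated error is at most $e^{-K}$, and the cost is at most $CnK^2$ bits per link. Runs with $K=1,2,4,\dots$ give the upper bound.

**Step 2: A reference orbit.** Write $\sigma=\sigma_N$, and assume $\gamma=\alpha\sigma\le1/4$ and $\alpha\Lambda<1$. Let $Lv=\sigma v$ with $v\ne0$. Every degree $d_i$ is less than $\sigma$, since $e_i$ has Rayleigh quotient $d_i$ and is not an eigenvector. The identity $(\sigma-d_i)v_i=-\sum_{j\sim i}v_j$ then gives two adjacent agents with nonzero entries. Label them 1 and 2.

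Take $f_i(x)=\frac{3\sigma}4v_i^2(x/v_i-1)_+^2$ if $v_i\ne0$, and $f_i=0$ otherwise. On states $[yv;\mu v]$, (16) becomes
$$y^+=y-\gamma\big(\tfrac32(y-1)_++y+\mu\big),\qquad\mu^+=\mu+\gamma y.$$
For $k\le0$, put $c_0=1-\gamma/2$ and
$$y^k=c_0\big[\tfrac13(1-2\gamma)^k+\tfrac23(1-\tfrac\gamma2)^k\big],\qquad\mu^k=\tfrac32-c_0\big[\tfrac16(1-2\gamma)^k+\tfrac43(1-\tfrac\gamma2)^k\big].$$
For $k<0$ we have $y^k-y^{k+1}\ge c_0\gamma$, so $y^k\ge c_0(1+\gamma)>1$. Substitution shows that this is an orbit, with $(y^0,\mu^0)=(c_0,3\gamma/4)$.

While $y\le1$, each step multiplies $V=y^2+y\mu+\mu^2$ by $1-\gamma+\gamma^2$. At $k=0$, $V$ equals $V_0=1-\gamma/4+7\gamma^2/16<1$. If $y$ increases in such a step, then $s=-(y+\mu)>0$ and
$$y^+\le y+s/2\le\sqrt{(y+s/2)^2+3s^2/4}=\sqrt V.$$
Hence $y^k\le\max(c_0,\sqrt{V_0})<1$ for all $k\ge0$.

**Step 3: The perturbation.** Start the orbit at index $-K$, where $K=2Nm+2$. At negative indices, the Jacobian of (16) along the orbit is a fixed invertible matrix $D$. With $w_*=[\mathbf 1;0]/N$, put $\omega_j=w_*^TD^je_1$.

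By the Cayley–Hamilton theorem, $\omega_j$ satisfies an invertible linear recurrence of order $2N$. Since $\omega_0=1/N$, every $2N$ consecutive indices in $[0,K]$ include one with $|\omega_j|\ge C^{-K}$. So there is a set $\mathcal J\subset\{-K+2,\dots,-1\}$ of size $m$ with $|\omega_{-k-1}|\ge C^{-K}$ for $k\in\mathcal J$.

For each $k\in\mathcal J$, add $\delta a_k(x-v_1y^k)^2/2$ to $f_1$ near $v_1y^k$, and add $\delta b_k(x-v_2y^{k-2})$ to $f_2$ near $v_2y^{k-2}$. Use smooth cutoffs of fixed width, with disjoint supports that avoid the other orbit points and the kinks. For small $\delta$, the curvature beyond each kink stays in $[\sigma,2\sigma]$, so Proposition 3 applies.

Put $a_k=b_k=0$ for $k\notin\mathcal J$. If $\delta\le C_1^{-K}$ with $C_1$ large, the deviation from the orbit stays below $\delta C^K$ and obeys
$$\xi^{k+1}=(D-\alpha\delta a_ke_1e_1^T)\xi^k-\alpha\delta b_{k+2}e_2,\qquad-K\le k<0.$$
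The powers of $I-\alpha A$ are bounded, by the computation for $V$ applied to each Laplacian eigenvalue. So all gradients vanish from index $0$ on, and the primal limit is $w_*^T\xi^0$. Expanding in $\delta$ gives
$$w_*^T\xi^0=\varphi_2(b)+\delta^2a^T\Gamma b+O(\delta^3C^K).$$
Here $\Gamma_{kj}=\alpha^2\omega_{-k-1}\,e_1^TD^{k-j+1}e_2$ for $k\ge j$, and $\Gamma_{kj}=0$ for $k<j$. Since $e_1^TDe_2=\alpha$, this triangular matrix has $|\det\Gamma|^{1/m}\ge C^{-K}$.

**Step 4: Lower bound.** Take $n$ independent copies, one per coordinate, and scale the initial state to norm $M$. The scaling factor is at least $C^{-K}/\sqrt n$. Proposition 2 gives, for randomized algorithms,
$$\sup\operatorname{err}(t)\ge C^{-K}\big(\delta^2C^{-K}4^{-NR/m}-\delta^3C^K\big).$$
Choose $m=\lceil\sqrt R\rceil$ and $\delta=C_1^{-K}$ with $C_1$ large. The right side is then at least $e^{-C'\sqrt R}$. ∎
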